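# Sharp Thresholds for the Equality of Markov Chain Variance Formulae

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 60J05, 60F05, 47A12.
**Keywords:** Markov chains, asymptotic variance, sector condition, Gibbs sampler, numerical range

**Abstract.** For a reversible ergodic Markov chain and a centred square-integrable function, three standard expressions for the asymptotic variance agree, whether finite or infinite. We extend this to ergodic chains satisfying a sector condition with angle at most an explicit constant $\theta_*=72.289\ldots^\circ$. We also extend it to ergodic systematic scans of at most ten positive reversible kernels, such as Gibbs updates. Both thresholds are sharp: there are counterexamples for every larger angle, and for Gibbs samplers with any number of variables from eleven on. When the limiting variance is finite, equality holds for every angle below $90^\circ$ and for any number of such kernels.

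## 1 Introduction

The asymptotic variance of a Markov chain average can be written as a limit $A$ of normalised variances, as a sum $B$ of autocovariances, or as a spectral quantity $C$. Häggström and Rosenthal [9, Theorem 4], building on [10], proved that $A=B=C\in[0,\infty]$ for reversible ergodic chains and square-integrable functions. They asked whether $A=B$ survives without reversibility, and singled out products of two reversible kernels, such as the two-variable systematic-scan Gibbs sampler.

Brown, Rosenthal and Zhou [4, Theorem 3.5] recently showed that it does not. They constructed an ergodic product of two reversible kernels for which $A=1$ and $B$ is undefined.

This paper determines how far the theorem does extend, on two natural scales of non-reversibility. On the scale of sector angles, it extends exactly up to an explicit angle $\theta_*$. For systematic-scan Gibbs samplers, it extends exactly up to ten variables. No rate of convergence is assumed in either result.

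Section 3 states the positive results, and Section 4 shows that they are sharp. Section 5 lists some remaining questions. The positive results are proved in Sections 6 and 7.

## 2 Notation and Background

Let $\{X_n\}$ be a stationary Markov chain with kernel $P$ and stationary distribution $\pi$. As in [9], *ergodic* means $\phi$-irreducible and aperiodic. This implies that $P^ng\to\pi(g)$ in $L^2(\pi)$ for every $g\in L^2(\pi)$. Our Hilbert spaces are complex, with inner products linear in the second argument.

Fix a real function $h$ with $\pi(h)=0$ and $\pi(h^2)<\infty$. Put $\gamma_j=\langle h,P^jh\rangle$ and
$$A_n=n^{-1}\mathbf{Var}\Big(\sum_{i=1}^n h(X_i)\Big),\qquad B_n=\gamma_0+2\sum_{j=1}^n\gamma_j .$$
The three expressions are
$$A=\lim_{n\to\infty}A_n,\qquad B=\lim_{n\to\infty}B_n,\qquad C=\lim_{z\uparrow1}\big\langle h,(I+zP)(I-zP)^{-1}h\big\rangle,$$
whenever these limits exist in $[0,\infty]$.

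**Remark 1.** For reversible $P$, our $C$ equals the spectral integral $\int\frac{1+\lambda}{1-\lambda}\,\mathcal E_h(d\lambda)$ of [9], by monotone and dominated convergence. In general $A_n=n^{-1}\sum_{j=0}^{n-1}B_j$, and the expression defining $C$ equals $(1-z)^2\sum_{n\ge1}nA_nz^{n-1}$. So $A=B$ whenever $B$ exists, and $C=A$ whenever $A$ exists.

Let $W(L)=\{\langle g,Lg\rangle:\|g\|=1\}$ be the numerical range of an operator $L$, and let $\Sigma_\theta=\{re^{it}:r\ge0,\ |t|\le\theta\}$. We say that $P$ satisfies the *sector condition with angle* $\theta<\pi/2$ if
$$W(I-P)\subseteq\Sigma_\theta .$$
This is Varadhan's condition [12]; see [6] for its numerical range form. Reversibility is the case $\theta=0$. A reversible kernel is *positive* if it is positive semidefinite on $L^2(\pi)$. Gibbs updates and lazy reversible kernels are examples.

Finally, we reserve the letters $y,k,x$ for the constants defined by
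$$\tan y=y,\quad \pi<y<\tfrac{3\pi}2;\qquad k=\sqrt{1+y^2};\qquad (x-1)e^x=k. \tag{1}$$
Thus $y=4.493409\ldots$, $k=4.603338\ldots$ and $x=1.777917\ldots$, and $e^{-iy}=(iy-1)/k$. The critical angle is
$$\theta_*=\arctan\frac{k}{\sqrt{x^2-1}}=72.289\ldots^\circ .$$
We write $f(z)=(1-e^{-z})/z=\int_0^1e^{-tz}\,dt$.

## 3 Equality of the Variance Expressions

The case $\theta=0$ of our first result is Theorem 4 of [9].

**Theorem 2.** *Suppose $P$ is ergodic and satisfies the sector condition with angle $\theta<\pi/2$, and $\pi(h^2)<\infty$.*

*(a) $A$ and $C$ exist in $[0,\infty]$ and are equal. If they are finite, then $A=B=C$.*

*(b) If $\theta\le\theta_*$, then $A=B=C$, whether finite or infinite.*

**Theorem 3.** *Suppose $P=P_1\cdots P_d$ is ergodic, each $P_i$ is positive and reversible with respect to $\pi$, and $\pi(h^2)<\infty$. Then the conclusion of Theorem 2(a) holds. If $d\le10$, then $A=B=C$, whether finite or infinite.*

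The number ten arises because $d$ kernels behave like the angle $\pi/2-\pi/d$. This angle is $72^\circ$ for $d=10$ and $73.6\ldots^\circ$ for $d=11$. Together with Theorem 6 below, Theorem 3 gives:

**Corollary 4.** *The identity $A=B=C$ holds for all ergodic $d$-variable systematic-scan Gibbs samplers and all centred square-integrable $h$ if and only if $d\le10$.*

**Remark 5.** The finite case of Theorem 2(a) is the case in which $h$ satisfies the $H_{-1}$ condition. There, convergence of the variances and the CLT belong to the established sector theory ([12], [11], [6]), whose methods we use. For normal operators, the growth of the variance is studied in [7]. That products of conditional expectations satisfy some sector condition goes back to [8]. The main new point here is the behaviour of $B$ in the infinite case, and the thresholds that it produces.

## 4 Converse: What Happens Beyond the Thresholds?

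**Theorem 6.** *Each of the following classes contains an ergodic chain, with a bounded centred $h$, for which $A=C=\infty$ and $\liminf_nB_n=-\infty$, so that $B$ is undefined:*

*(a) chains satisfying the sector condition with angle $\theta$, for any given $\theta\in(\theta_*,\pi/2)$;*

*(b) $d$-variable systematic-scan Gibbs samplers for a positive density on $\mathbf R^d$, for any given $d\ge11$.*

By Theorems 2(a) and 3, it is enough to achieve $\inf_nB_n=-\infty$. Both constructions start from one matrix. Let $Z=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $e=(0,1)^T$.

**Lemma 7.** *If $\theta_*<\theta<\pi/2$, there are a real invertible $2\times2$ matrix $G$ and $0<\tau<\tan\theta$ such that $L=G^T(I+\tau Z)G$ satisfies $\langle e,f(L)e\rangle<0$. Moreover $W(L)\subseteq\Sigma_\theta$.*

**Proof.** Let $L_*=\operatorname{diag}(x-1,x+1)+kZ$ and $z_*=x+iy$. Since $(L_*-xI)^2=-y^2I$, every real entire function $F$ satisfies
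$$\langle e,F(L_*)e\rangle=\operatorname{Re}F(z_*)+y^{-1}\operatorname{Im}F(z_*).$$
By (1), $e^{-z_*}=(1-x)/(1+iy)$. Hence $f(z_*)=1/(1+iy)$ and $f'(z_*)=-x/((1+iy)z_*)$. It follows that
$$\langle e,f(L_*)e\rangle=0,\qquad \langle e,f'(L_*)e\rangle=x/|z_*|^2>0 .$$
Take $L=L_*-\epsilon I$ with $\epsilon>0$ small. It has the stated form with $G=\operatorname{diag}(x-1-\epsilon,x+1-\epsilon)^{1/2}$ and $\tau=k/\det G$, and $\tau\to\tan\theta_*$ as $\epsilon\to0$. The last claim holds because $W(I+\tau Z)\subseteq\Sigma_\theta$. ∎

**Example 8 (proof of Theorem 6(a)).** Take $L$ from Lemma 7, and let $\mu$ be the standard normal law on $\mathbf R^2$. The operator $\mathcal Lg(v)=-\operatorname{div}(L\nabla g)(v)+v\cdot L\nabla g(v)$ is minus the generator of an Ornstein–Uhlenbeck process preserving $\mu$, and
$$\langle g,\mathcal Lg\rangle=\int\langle\nabla g,L\nabla g\rangle\,d\mu\in\Sigma_\theta .$$
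The Markov kernel $Q_n=(I+\mathcal L/n)^{-1}$ satisfies the sector condition with angle $\theta$. Indeed, with $u=Q_ng$,
$$\langle g,(I-Q_n)g\rangle=n^{-1}\langle u,\mathcal Lu\rangle+n^{-2}\|\mathcal Lu\|^2 .$$

Under $Q_n$, the function $v\mapsto e\cdot v$ has $\gamma_j=\langle e,(I+L/n)^{-j}e\rangle$, so $B_n/n\to2\langle e,f(L)e\rangle<0$. Clipping this function at a high level changes all the $\gamma_j$ by a uniformly small amount. After rescaling, we obtain an odd function $h_0$ with $|h_0|\le1$, and $c>0$, such that $B_n\le-cn$ for $(Q_n,h_0)$ and all large $n$.

Now let $p_m>0$ be summable weights, let $n_m\ge2$ be large integers, and put $\epsilon_m=n_m^{-2}$. On $\mathbf N\times\mathbf R^2$ define probability measures
$$\pi\propto\sum_mp_m\,\delta_m\otimes\mu,\qquad \nu\propto\sum_m\epsilon_mp_m\,\delta_m\otimes\mu .$$
From $(m,v)$, the chain draws a fresh state from $\nu$ with probability $\epsilon_m$, and otherwise updates $v$ by $Q_{n_m}$. It preserves $\pi$ and is ergodic. It satisfies the sector condition with angle $\theta$, since the fresh draws contribute a positive multiple of $\mathbf{Var}_\nu(g)$ to $\langle g,(I-P)g\rangle$.

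Let $h(m,v)=h_0(v)$. Up to the normalising constant of $\pi$, we have $\gamma_j=\sum_mp_m(1-\epsilon_m)^j\langle h_0,Q_{n_m}^jh_0\rangle$, and hence
$$B_{n_m}\le\sum_{l<m}\frac{2p_l}{\epsilon_l}+p_m(2-cn_m)+(2n_m+1)\sum_{l>m}p_l .$$
Choose $p_1,n_1,p_2,n_2,\ldots$ in this order, with each $p_m$ small enough and each $n_m$ large enough. Then $B_{n_m}\to-\infty$. ∎

**Example 9 (proof of Theorem 6(b)).** Lebesgue measure on $\mathbf R^2$ is isomorphic, modulo null sets, to Lebesgue measure on $\mathbf R$. So we may let each of the $d$ variables take values in $\mathbf R^2$.

*Step 1: projections.* Take $L$ from Lemma 7 with $\theta=\pi/2-\pi/d$. The rotation $R=\cos(2\pi/d)I-\sin(2\pi/d)Z$ satisfies
$$I-R^{\pm1}=(1-\cos(2\pi/d))(I\pm\tan\theta\,Z).$$
Put $T_i=(sR^i+s'R^{-i})G$. Since $\sum_{i=1}^dR^{\pm2i}=0$ and $\tau<\tan\theta$, we can choose real $s,s'$ so that
$$\sum_{i=1}^dT_i^T(T_i-T_{i+1})=d\,G^T\big[s^2(I-R)+s'^2(I-R^{-1})\big]G=L .$$

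Let $\Pi_i$ be the orthogonal projection of $\mathbf R^4$ onto $E_i=\{(u,n^{-1/2}T_iu):u\in\mathbf R^2\}$. In the coordinate $u$, it maps $E_{i+1}$ to $E_i$ by $I-n^{-1}T_i^T(T_i-T_{i+1})+O(n^{-2})$. So $\Pi_1\cdots\Pi_d$ acts on $E_1$ as $I-L/n+O(n^{-2})$. The vector $\hat e=(e,0)$ is within $O(n^{-1/2})$ of $E_1$, and therefore
$$\frac1n\sum_{j=1}^n\langle\hat e,(\Pi_1\cdots\Pi_d)^j\hat e\rangle\to\langle e,f(L)e\rangle<0. \tag{2}$$
Also $\bigcap_iE_i=\{0\}$, because $L$ is invertible.

*Step 2: Gaussian samplers.* We use the familiar link between Gaussian Gibbs samplers and products of projections (cf. [2]). Let the columns of $w_i$ be an orthonormal basis of $E_i^\perp$. Take independent standard normal vectors $\xi\in\mathbf R^4$ and $\xi_1,\dots,\xi_d\in\mathbf R^2$. For $\eta>0$, set
$$Y_i=w_i^T\xi+\eta\xi_i,\qquad X=\mathbf{Cov}(Y)^{-1}Y\in(\mathbf R^2)^d .$$
Then $\mathbf{Cov}(X,Y)=I$. So, on linear functions, the $i$th Gibbs update for the law of $X$ is the projection onto the orthogonal complement of the components of $Y_i$.

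Since the spaces $E_i^\perp$ span $\mathbf R^4$, we can write $\hat e\cdot\xi$ as a linear combination of the components of the $w_i^T\xi$. Let $h$ be the same combination of the components of the $Y_i$. As $\eta\to0$, each $\gamma_j$ tends to $\langle\hat e,(\Pi_1\cdots\Pi_d)^j\hat e\rangle$. Clip and rescale $h$ as in Example 8, at a level independent of $n$. By (2), there is $c>0$ such that for each large $n$, some centred Gaussian target and some odd $h$ with $|h|\le1$ have $B_n<-cn$.

*Step 3: combining the scales.* Let $\mathcal M$ be the set of pairs $(\varphi,\psi)\in L^1(\mathbf R^{2d})^2$ such that $\varphi$ is a probability density, $|\psi|\le\varphi$ and $\int\psi=0$. This is a complete metric space. A pair represents the target $\varphi$ and the function $h=\psi/\varphi$, with $0/0=0$.

Each $\gamma_j$ is continuous on $\mathcal M$. To see this, note that two pairs satisfy
$$\int\varphi\,|h-\tilde h|\le\|\varphi-\tilde\varphi\|_1+\|\psi-\tilde\psi\|_1 .$$
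The same bound, applied after integrating out the $i$th variable, shows that $(\varphi,\varphi h)\mapsto(\varphi,\varphi P_ih)$ is Lipschitz on $\mathcal M$. Continuity of $\gamma_j=\int h\,\varphi P^jh$ follows. In particular, the targets of Step 2 may be restricted to large centred cubes.

Thus $O_m=\{\inf_nB_n<-m\}$ is open. We claim that it is dense. Any pair can be approximated by one whose density is positive on a cube and zero elsewhere. For such a pair $\gamma_j\to0$, so $B_n=o(n)$. Mix it, with a small fixed weight $p$, with a translate of a restricted pair from Step 2, placed so that the two cubes have disjoint projections on every axis. The sampler never passes between the cubes. So the mixture has $B_n\le o(n)-pcn$, which is below $-m$ for large $n$.

The set $O_m'$ of pairs for which $\{\varphi=0\}\cap[-m,m]^{2d}$ has measure less than $1/m$ is also open and dense. By Baire's theorem, some pair lies in all the $O_m$ and $O_m'$. It has $\inf_nB_n=-\infty$, and its density is positive almost everywhere. Its Gibbs sampler therefore has a version with a positive transition density, which is ergodic. ∎

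## 5 Some Open Problems

1. The target in Example 9 is irregular. Does $A=B$ hold for every $d$ for Gibbs samplers with, say, a smooth unimodal target?

2. In Theorem 3 with $d\ge3$, does $A<\infty$ imply that $\sum_j|\gamma_j|<\infty$?

3. By [4], positivity cannot simply be dropped from Theorem 3. What replaces the number ten if each $P_i$ is only assumed to have spectrum in $[-s,1]$, for a given $0<s<1$?

## 6 Proofs of Theorems 2 and 3

The angle $\theta_*$ enters through the following inequality, which is proved in Section 7.

**Proposition 10.** *There are $c>0$ and an entire function $\chi$, with $z(\chi(z)-1)$ bounded on $\Sigma_{\theta_*}$, such that the following holds. If $L$ is a bounded Hilbert space operator with $W(L)\subseteq\Sigma_{\theta_*}$, $h$ is any vector, and $v=\chi(L)h$, then*
$$\operatorname{Re}\langle h,f(L)h\rangle\ \ge\ c\operatorname{Re}\langle v,(I+L)^{-1}v\rangle\ \ge\ 0 .$$

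We also use Crouzeix's theorem [5]: every bounded Hilbert space operator $L$ satisfies $\|F(L)\|\le11.08\sup_{W(L)}|F|$ for all polynomials $F$, and hence for all entire $F$.

Let $T$ be a Hilbert space contraction such that $L=I-T$ has $W(L)\subseteq\Sigma_\theta$, where $\theta<\pi/2$. In this section $c$ and $K$ denote positive constants depending only on $\theta$. Put
$$D(g)=\operatorname{Re}\langle g,Lg\rangle,\qquad V_n=\sum_{j=0}^{n-1}T^j,\qquad \Phi_t=\int_0^te^{-sL}ds=tf(tL).$$
The sector condition gives the usual bound
$$|\langle g,Lu\rangle|\le K\,D(g)^{1/2}D(u)^{1/2}. \tag{3}$$
For $\delta\ge0$ let
$$N_\delta(h)=\sup\{|\langle g,h\rangle|:\ \delta\|g\|^2+D(g)\le1\}.$$
Then $N_\delta(h)\uparrow N_0(h)\in[0,\infty]$ as $\delta\downarrow0$. Also $\|h\|\le\sqrt3\,N_\delta(h)$ for $\delta\le1$.

**Lemma 11.** *For $\delta,t>0$ and $n\ge1$:*

*(i) $\operatorname{Re}\langle h,(\delta+L)^{-1}h\rangle\ge cN_\delta(h)^2$.*

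*(ii) $|\langle g,\Phi_th\rangle|\le KN_{1/t}(g)N_{1/t}(h)$.*

*(iii) $\|V_n-\Phi_n\|\le K$, and $|\langle g,V_nh\rangle|\le KN_{1/n}(g)N_{1/n}(h)$.*

**Proof.** (i) Let $u=(\delta+L)^{-1}h$. The left side is $\delta\|u\|^2+D(u)$. Now apply (3) to $\langle g,h\rangle=\delta\langle g,u\rangle+\langle g,Lu\rangle$.

(ii) Fix $\psi\in(\pi/2,\pi-\theta)$. For $0\ne s\in\Sigma_\psi$ and $u=(s+L)^{-1}h$, we have
$$c\big(|s|\|u\|^2+D(u)\big)\le\big|s\|u\|^2+\langle u,Lu\rangle\big|=|\langle u,h\rangle| .$$
Hence $|\langle g,(s+L)^{-1}h\rangle|\le KN_{|s|}(g)N_{|s|}(h)$. Insert this in the inversion formula
$$\Phi_t=\frac1{2\pi i}\int_\Gamma e^{ts}(s+L)^{-1}\frac{ds}s,$$
where $\Gamma$ is the boundary of $\{s\in\Sigma_\psi:|s|\ge1/t\}$, oriented upwards. On $\Gamma$ we have $N_{|s|}\le N_{1/t}$, and $\int_\Gamma|e^{ts}|\,|ds|/|s|$ is finite and independent of $t$.

(iii) We have $V_n-\Phi_n=F_n(L)$, where $F_n(w)=(e^{-nw}-(1-w)^n)/w$. Let $w\in W(L)$, so that $w\in\Sigma_\theta$ and $|1-w|\le1$. If $|w|\ge\cos\theta$, then $|F_n(w)|\le2/\cos\theta$. Otherwise $|1-w|$ and $|e^{-w}|$ are both at most $e^{-|w|\cos\theta/2}$, and $|e^{-w}-1+w|\le|w|^2$. So
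$$|F_n(w)|\le n|w|e^{-(n-1)|w|\cos\theta/2}\le K .$$
Crouzeix's theorem gives the first claim. The second follows from the first and (ii). ∎

**Lemma 12.** *(i) If $\theta\le\theta_*$, $h$ lies in the closure of the range of $L$, and $N_0(h)=\infty$, then $\operatorname{Re}\langle h,\Phi_nh\rangle\to\infty$.*

*(ii) If $\theta<\theta_*$, then $\operatorname{Re}\langle h,\Phi_nh\rangle\ge cN_{1/n}(h)^2$ for all $h$ and $n$.*

**Proof.** (i) Let $v_n=\chi(nL)h$. Proposition 10 applied to $nL$, together with Lemma 11(i), gives $\operatorname{Re}\langle h,\Phi_nh\rangle\ge cN_{1/n}(v_n)^2$. By Crouzeix's theorem, the operators $\chi(nL)$ are uniformly bounded and $\|(\chi(nL)-I)L\|\le K/n$. So $v_n\to h$. It follows that $\liminf_nN_{1/n}(v_n)\ge|\langle g,h\rangle|$ whenever $D(g)<1$, and the supremum over such $g$ is infinite.

(ii) Let $F(t)=\operatorname{Re}\langle h,\Phi_th\rangle$ and $N=N_{1/n}(h)$. By Lemma 11,
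$$cN^2\le\operatorname{Re}\langle h,(n^{-1}+L)^{-1}h\rangle=\int_0^\infty e^{-s}F(ns)\,ds,\qquad F(ns)\le K\max(1,s)N^2 .$$
So for some $\epsilon>0$ depending only on $\theta$, the integral over $[\epsilon,1/\epsilon]$ is at least $cN^2/2$. By Proposition 10, the harmonic function $s\mapsto\operatorname{Re}\langle h,f(snL)h\rangle$ is nonnegative on $\{|\arg s|<\theta_*-\theta\}$. Harnack's inequality gives $F(ns)\le KF(n)$ for $s\in[\epsilon,1/\epsilon]$, and the claim follows. ∎

**Proof of Theorem 2.** Take $T=P$, and note that $B_{n-1}=2\langle h,V_nh\rangle-\gamma_0$.

Suppose first that $N_0(h)<\infty$. Form the Hilbert completion of $L^2(\pi)$ under the seminorm $D^{1/2}$. On it, the form $\langle g,Lu\rangle$ is bounded by (3) and coercive, and $g\mapsto\langle g,h\rangle$ is bounded. The Lax–Milgram lemma and density then give, for each $\epsilon>0$, some $u\in L^2(\pi)$ with $N_0(h-Lu)<\epsilon$. Now
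$$\langle h,V_nh\rangle=\langle h,u-P^nu\rangle+\langle h,V_n(h-Lu)\rangle .$$
The first term converges by ergodicity. The second has modulus at most $KN_0(h)\epsilon$, by Lemma 11(iii). So $(B_n)$ is a Cauchy sequence, and $A=B=C<\infty$ by Remark 1.

Suppose next that $N_0(h)=\infty$. Put $u_n=n^{-1}\sum_{j=1}^nV_jh$. Then $Lu_n\to h$, so (3) forces $D(u_n)\to\infty$. Since $V_{j+1}h=h+PV_jh$, we have $B_j=\|V_{j+1}h\|^2-\|PV_jh\|^2$. Summing, and using the convexity of $D$,
$$A_n\ge\frac1n\sum_{j=1}^n\big(\|V_jh\|^2-\|PV_jh\|^2\big)=\frac1n\sum_{j=1}^n\big(2D(V_jh)-\|h-P^jh\|^2\big)\ge2D(u_n)-4\gamma_0 .$$
Hence $A=C=\infty$, which completes (a). If also $\theta\le\theta_*$, then Lemmas 12(i) and 11(iii) give $B=\infty$. ∎

**Proof of Theorem 3.** We first check that $P$ satisfies some sector condition. Given $g$, put $g_{d+1}=g$, $g_i=P_ig_{i+1}$ and $\delta_i=\langle g_{i+1},g_{i+1}-g_i\rangle$. Since $0\le P_i\le I$,
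$$\|g_{i+1}-g_i\|^2\le\delta_i\le\|g_{i+1}\|^2-\|g_i\|^2 .$$
Also $\langle g,(I-P)g\rangle=\sum_i\delta_i+\sum_i\langle g-g_{i+1},g_{i+1}-g_i\rangle$. Therefore
$$|\langle g,(I-P)g\rangle|\le\Big(\sum_i\delta_i^{1/2}\Big)^2\le d\big(\|g\|^2-\|Pg\|^2\big)\le2d\operatorname{Re}\langle g,(I-P)g\rangle .$$
So Theorem 2(a) applies.

It remains to show that $B=\infty$ when $A=\infty$ and $d\le10$. By inserting identity kernels we may take $d=10$. We use the standard device of recording the position in the scan (cf. [3]). On $L^2(\pi)^{10}$, let $\Lambda=\operatorname{diag}(P_i^{1/2})$, let $(Sg)_i=g_{i+1}$ be the cyclic shift, and take $T=\Lambda S\Lambda$. Then
$$\langle g,(I-T)g\rangle=\|g\|^2-\|\Lambda g\|^2+\langle\Lambda g,(I-S)\Lambda g\rangle .$$
The operator $S$ is unitary with $S^{10}=I$, so $W(I-T)\subseteq\Sigma_{2\pi/5}$. Note that $2\pi/5=72^\circ<\theta_*$. The same identity gives
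$$D(g)\ge\tfrac12\big\|P_{10}^{1/2}g_{10}-P_1^{1/2}g_1\big\|^2. \tag{4}$$

Let $\alpha=(P_1^{1/2}h,0,\dots,0)$ and $\alpha'=(0,\dots,0,P_{10}^{1/2}h)$. By (4), $N_0(\alpha'-\alpha)\le\sqrt2\,\|h\|$. Moreover $\langle\alpha,T^m\alpha'\rangle$ equals $\gamma_j$ if $m=10j-1$, and vanishes for all other $m$. Hence
$$\sum_{j=1}^n\gamma_j=\langle\alpha,V_{10n}\alpha\rangle+\langle\alpha,V_{10n}(\alpha'-\alpha)\rangle .$$
Put $\nu_n=N_{1/(10n)}(\alpha)$, which is nondecreasing in $n$. Lemmas 11(iii) and 12(ii) give
$$c\nu_n^2-K\|h\|\nu_n-K\|h\|^2\ \le\ \sum_{j=1}^n\gamma_j\ \le\ K\nu_n^2+K\|h\|\nu_n .$$
If $A=\infty$, then $(B_n)$ is unbounded above. The upper bound then forces $\nu_n\to\infty$, and the lower bound gives $B=\infty$. ∎

## 7 Proof of Proposition 10

Throughout this section $\theta=\theta_*$, so $\cos\theta=0.304205\ldots$ and $\sin\theta=0.952606\ldots$. We always write $\zeta=z-x$. Define
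$$b(\zeta)=(\zeta-1)^2+k^2+2ke^{-\zeta},\qquad \Theta(\zeta)=\frac{e^{-\zeta}b(-\zeta)}{b(\zeta)},$$
$$J(z)=\frac{x+1}k\,\Theta(\zeta),\qquad M(z)=\frac{1-J(z)}z,\qquad \chi(z)=\frac{b(\zeta)}{\zeta^2+y^2}.$$
By (1), $b(\pm iy)=0$ and $J(0)=1$. Since $b+b'=\zeta^2+y^2$, the zeros $\pm iy$ are double. Thus $\chi$ is entire, and $z(\chi(z)-1)$ is bounded on $\Sigma_\theta$.

Call an operator *accretive* if its real part is positive semidefinite. We show that $M(L)$ is accretive, by the double layer potential method of [8]. An algebraic identity then transfers this to $f(L)$. That identity is modelled on the description of functions on the bidisc which restrict to the identity on the diagonal (see [1]).

**Lemma 13.** *Let $a=(k-3)/(k+1)=0.2861\ldots$.*

*(i) All poles of $\Theta$ have $\operatorname{Re}\zeta<0$ and $|\operatorname{Im}\zeta|>2\pi$, and $|\Theta|\le1$ on $\operatorname{Re}\zeta\ge0$.*

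*(ii) On the real line, $\Theta>0$ and $-\Theta'/\Theta\le a$.*

*(iii) For $|\zeta|<11$ we have $\log\Theta(\zeta)=-a\zeta+\Delta(\zeta)$, where $\Delta(\zeta)=\sum_{n=3,5,\ldots}c_n\zeta^n$ with $c_n$ real and $|c_n|\le a\,11^{1-n}$.*

**Proof.** We count the zeros of $e^\zeta b(\zeta)$ in a long rectangle with horizontal sides $\operatorname{Im}\zeta=\pm2\pi$. At $\zeta=t+2\pi i$ its imaginary part is $4\pi(t-1)e^t$. This vanishes only at $t=1$, where the function is negative. So each horizontal side adds $2\pi+o(1)$ to the argument. The right side adds $4\pi+o(1)$, and the left side adds $o(1)$. Hence the strip $|\operatorname{Im}\zeta|\le2\pi$ contains exactly four zeros, namely the double zeros $\pm iy$. These cancel in $\Theta$.

If $\operatorname{Re}\zeta\ge0$ and $|\operatorname{Im}\zeta|>2\pi$, then $|(\zeta-1)^2+k^2|>4\pi^2-k^2>2k$, so $b(\zeta)\ne0$. Thus $\Theta$ is holomorphic on the closed right half-plane. It is bounded there by its formula, and it has modulus one on the imaginary axis. This gives (i).

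The remaining zeros of $b$ come in pairs $-\eta,-\bar\eta$, where $\eta=p+iq$ with $p>0$ and $q>2\pi$. Taking arguments in $b(-\bar\eta)=0$ gives $q-\omega\in\pi+2\pi\mathbf Z$, where
$$\omega=\arctan\frac{q-k}{1+p}+\arctan\frac{q+k}{1+p}\in(0,\pi).$$
So $q\ge3\pi+\omega$. If $p<6$, then $\omega>1.7$ and $q>11$. If $p\ge6$, then $|\eta|^2>36+9\pi^2$. In both cases $|\eta|>11$. Taking moduli instead gives $2ke^p\le(|\eta|+1)^2+k^2\le2|\eta|^2$, so $p\le2\log|\eta|\le|\eta|/2$.

As $\Theta$ is a meromorphic inner function with $\Theta(0)=1$, it factorises as
$$\Theta(\zeta)=e^{-a_0\zeta}\prod_\eta\frac{(\eta-\zeta)(\bar\eta-\zeta)}{(\eta+\zeta)(\bar\eta+\zeta)},\qquad a_0\ge0 .$$
Differentiating at $0$ gives $a_0+\sum_\eta4p/|\eta|^2=-\Theta'(0)=a$. For real $\zeta$ each factor is positive, and minus its logarithmic derivative is
$$\frac{4p(|\eta|^2-\zeta^2)}{(|\eta|^2+\zeta^2)^2-4p^2\zeta^2}\le\frac{4p}{|\eta|^2}.$$
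This proves (ii). The logarithm of each factor is $-4\sum_{n\text{ odd}}\operatorname{Re}(\eta^{-n})\zeta^n/n$. Since $|\cos nt|\le n|\cos t|$ for odd $n$, we have $|\operatorname{Re}\eta^{-n}|\le np|\eta|^{-n-1}$. This proves (iii). ∎

Since $x\tan\theta<2\pi$, part (i) shows that $M$ is holomorphic near $\Sigma_\theta$, and is $O(1/|z|)$ on $\Sigma_\theta$.

For $r>0$ define
$$H_r^\pm(z)=\frac{\pm i}{r-e^{\mp i\theta}z}.$$
If $\overline{W(L)}$ lies in the interior of $\Sigma_\theta$, then $H_r^\pm(L)$ is accretive, because its inverse $\mp ir+e^{\pm i(\pi/2-\theta)}L$ is. We shall write $M$ as a positive mixture of these functions. Put
$$\beta=\frac\pi{\pi-\theta}=1.67114\ldots,\qquad \alpha=(2-\beta)\pi,\qquad \Omega(\tau)=\frac{(\beta/\pi)\sin\alpha}{\tau^\beta+2\cos\alpha+\tau^{-\beta}} .$$

**Lemma 14.** *Let $F$ be holomorphic near $\Sigma_\theta$, real on $(0,\infty)$, and $O(1/|z|)$ on $\Sigma_\theta$. Put*
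$$\rho_F(r)=2\operatorname{Re}F(re^{i\theta})-\int_0^\infty F(r\tau)\Omega(\tau)\frac{d\tau}\tau .$$
*Then $F=\frac1{2\pi}\int_0^\infty\rho_F(r)(H_r^++H_r^-)\,dr$ in the interior of $\Sigma_\theta$. For $F(z)=1/(1+z)$, we have $\rho_F(r)=\beta/(1+r^\beta)$.*

**Proof.** We use the classical integral
$$\frac1\pi\int_0^\infty\frac{t^s\sin\phi}{1+2t\cos\phi+t^2}\,dt=\frac{\sin\phi s}{\sin\pi s},\qquad 0<\phi<\pi,\quad|\operatorname{Re}s|<1. \tag{5}$$
The substitution $t=\tau^\beta$ gives
$$\int_0^\infty\Omega(\tau)\tau^{-s-1}d\tau=\frac{\sin((\pi-2\theta)s)}{\sin((\pi-\theta)s)},\qquad|\operatorname{Re}s|<\beta. \tag{6}$$
In particular $\rho_F(r)=O(1/(1+r))$.

Write $\hat F(s)=\int_0^\infty F(t)t^{s-1}dt$ for $0<\operatorname{Re}s<1$. Rotating the contour and using (6), we get
$$\hat\rho_F(s)=\Big(2\cos\theta s-\frac{\sin((\pi-2\theta)s)}{\sin((\pi-\theta)s)}\Big)\hat F(s)=\frac{\sin\pi s}{\sin((\pi-\theta)s)}\,\hat F(s). \tag{7}$$
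For $t>0$ we have $H_r^+(t)+H_r^-(t)=2t\sin\theta/(r^2-2rt\cos\theta+t^2)$. By (5) with $\phi=\pi-\theta$, and (7), the asserted integral has Mellin transform $\hat F$. So it equals $F$ on $(0,\infty)$, and hence on the open sector.

For $F(z)=1/(1+z)$, (7) gives $\hat\rho_F(s)=\pi/\sin(\pi s/\beta)$, which is the transform of $\beta/(1+r^\beta)$. ∎

The proof of the next lemma includes ten numerical evaluations of the elementary function $\Theta$.

**Lemma 15.** *There is $c>0$ such that $\rho_M(r)\ge c/(1+r^\beta)$ for all $r>0$.*

**Proof.** By (6), $\int\Omega(\tau)\tau^{-2}d\tau=2\cos\theta$ and $\int\Omega(\tau)\tau^{-1}d\tau=2-\beta$. By Lemma 13(ii), $J(t)\ge e^{-at}$ for $t\ge0$. Therefore $r\rho_M(r)/2\ge w(r)-u(r)$, where
$$u(r)=\operatorname{Re}\big[e^{-i\theta}J(re^{i\theta})\big],\qquad w(r)=\frac12\int_0^\infty e^{-ar\tau}\Omega(\tau)\frac{d\tau}{\tau^2}.$$
It suffices to show that $w(r)-u(r)\ge c\min(r,r^{1-\beta})$.

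We begin with $w$. Since $(2-\beta)/(2\cos\theta)<0.55$, Jensen's inequality gives
$$w(r)\ge e^{-0.55ar}\cos\theta. \tag{8}$$
Since $\cos\alpha=0.512\ldots>1/2$, we have $(1+2t\cos\alpha+t^2)^{-1}\ge1-2t\cos\alpha$ for $t\ge0$. Hence
$$\begin{aligned}
w(r)&\ge\frac{\beta\sin\alpha}{2\pi}\Big[\Gamma(\beta-1)(ar)^{1-\beta}-2\cos\alpha\,\Gamma(2\beta-1)(ar)^{1-2\beta}\Big]\\
&\ge(ar)^{1-\beta}\big(0.307-0.281(ar)^{-\beta}\big).
\end{aligned}$$
At $r=14$ the last expression exceeds $0.109$. As $w$ is decreasing, it follows that
$$w(r)\ge0.109\,\min\big(1,(14/r)^{\beta-1}\big). \tag{9}$$

We now bound $u$ on four ranges. Let $z=re^{i\theta}$, so that $|\zeta|^2=r^2-2rx\cos\theta+x^2$. For $r\ge3$ this gives $|\zeta|\le r$.

*The range $0<r\le3$.* Here $|\zeta|\le3$. By Lemma 13(iii), on the disc of radius 3 we have $|\Delta'|\le at(3-t)/(1-t)^2<0.26a$, where $t=9/121$. So $|\log J(z)+az|\le0.26ar$. Thus $|J(z)|\le1$, and $\psi=-\arg J(z)$ lies in $[0.69ar,\,1.22ar]$. We have $u(r)=|J(z)|\cos(\theta+\psi)$. If this is positive, then $\theta+\psi<\pi/2$, and concavity of $\log\cos$ gives
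$$u(r)\le e^{-\psi\tan\theta}\cos\theta\le e^{-2ar}\cos\theta .$$
The final bound also holds if $u(r)\le0$. By (8), $w(r)-u(r)\ge cr$.

*The range $3\le r\le7$.* Here $|\zeta|^2\le44.6$, so
$$|\Delta(\zeta)|\le\frac{a|\zeta|^3}{121-|\zeta|^2}\le0.584ar .$$
Hence $\psi=ar\sin\theta-\operatorname{Im}\Delta(\zeta)$ lies in $[0.368ar,\,1.537ar]\subseteq[0.315,\,3.09]$. Since $\pi/2-\theta<0.31$, we get $\pi/2<\theta+\psi<3\pi/2$. So $u(r)\le0$.

*The range $7\le r\le14$.* Here $p=\operatorname{Re}\zeta=r\cos\theta-x$ is positive. By Lemma 13(i) and Cauchy's formula along the imaginary axis,
$$|u''(r)|\le\frac{x+1}k\cdot\frac1\pi\int_{-\infty}^\infty\frac{dt}{(p^2+t^2)^{3/2}}\le\frac{0.385}{p^2}.$$
So on an interval $[r,r+\ell]$, the function $u$ exceeds the larger of its endpoint values by at most $0.385\,\ell^2/(8p^2)$, with $p$ taken at the left endpoint. The table lists these quantities. The last two columns are rounded upwards.

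| $r$ | $\Theta(\zeta)$ | $u(r)$ | possible excess up to next node |
|---|---|---|---|
| 7 | $-0.4740-0.7222i$ | $-0.502$ | $0.390$ |
| 8 | $-0.6113-0.3987i$ | $-0.341$ | $0.112$ |
| 9 | $-0.5735-0.0653i$ | $-0.142$ | $0.053$ |
| 10 | $-0.3741+0.1663i$ | $0.027$ | $0.008$ |
| 10.5 | $-0.2443+0.2131i$ | $0.078$ | $0.006$ |
| 11 | $-0.1205+0.2103i$ | $0.099$ | $0.005$ |
| 11.5 | $-0.0215+0.1668i$ | $0.092$ | $0.005$ |
| 12 | $0.0408+0.0991i$ | $0.065$ | $0.014$ |
| 13 | $0.0546-0.0359i$ | $-0.010$ | $0.011$ |
| 14 | $-0.0146-0.0946i$ | $-0.057$ | |

Hence $u\le0.105$ on $[7,14]$.

*The range $r\ge14$.* Here $|(\zeta-1)^2+k^2|\ge r^2\sin^2\theta-k^2\ge0.79r^2$. Also $(\zeta+1)^2+k^2$ differs from $(\zeta-1)^2+k^2$ by $4\zeta$, which has modulus at most $4r$. The formula for $\Theta$ now gives
$$u(r)\le|J(z)|\le0.607\big(1.362\,e^{x-r\cos\theta}+11.66\,r^{-2}\big)\le0.106\cdot\frac{14}r .$$
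The last inequality holds at $r=14$, and it persists because $re^{-r\cos\theta}$ is decreasing on this range.

Comparing the last three ranges with (9), and noting that $\beta-1<1$, completes the proof. ∎

**Proof of Proposition 10.** Replacing $L$ by $L+\epsilon I$ and letting $\epsilon\downarrow0$, we may assume that $\overline{W(L)}$ lies in the interior of $\Sigma_\theta$. By Lemmas 14 and 15, there is an absolute constant $c>0$ such that
$$M(L)-c(I+L)^{-1}\ \text{ is accretive.} \tag{10}$$

Put $r_1=(x-1)/\cos\theta$ and $\kappa=\cot\theta/(x+1)$, so that $\kappa^2k^2=(x-1)/(x+1)$. Define
$$U_\pm=\pm i\kappa+\frac{2\kappa}{\cos\theta}H_{r_1}^\pm,\qquad Q=(z-r_1e^{i\theta})(z-r_1e^{-i\theta})=(\zeta+1)^2+k^2-\frac{2k^2}{x+1}.$$
The operators $U_\pm(L)$ are accretive, and
$$\frac{U_++U_-}2=\frac{2z}{(x+1)Q},\qquad\frac{U_+-U_-}2=\frac{i\kappa(\zeta^2+y^2)}Q. \tag{11}$$
We claim that, with $b=b(\zeta)$,
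$$Qf=\frac{2z}{x+1}+\kappa^2k^2\,bM,\qquad(\zeta^2+y^2)^2=b\Big(Q+\frac{2k^2zM}{x+1}\Big). \tag{12}$$

For the first identity, multiply by $z$, and use $zM=1-J$ and $e^{-z}=(x-1)e^{-\zeta}/k$. The coefficient of $e^{-\zeta}$ on each side is $-(x-1)Q/k$. The remaining terms agree because
$$(x+1)(\zeta+1)^2-2z^2=(x-1)\big((\zeta-1)^2-2(x+1)\big).$$
In the second identity the bracket equals $(\zeta+1)^2+k^2-2k\Theta$. Its product with $b$ is
$$\big((\zeta-1)^2+k^2\big)\big((\zeta+1)^2+k^2\big)-4k^2=(\zeta^2+y^2)^2 .$$

Now let $v=\chi(L)h$ and $g=-i\kappa k^2M(L)v$. By (11), (12) and the holomorphic functional calculus,
$$U_\pm(L)(h\pm g)=f(L)h\pm i\kappa v .$$
Take the inner product with $h\pm g$, and add the two equations. Since both $U_\pm(L)$ are accretive, we obtain
$$0\le\operatorname{Re}\langle h,f(L)h\rangle+\operatorname{Re}\langle g,i\kappa v\rangle=\operatorname{Re}\langle h,f(L)h\rangle-\kappa^2k^2\operatorname{Re}\langle v,M(L)v\rangle .$$
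The proposition now follows from (10). ∎
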